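# Duality Gaps and Jordan Structure in Partially Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

*Summary.* Ritter associated with a minimization problem whose objective takes values in a partially ordered Banach space a dual problem with positive operators as multipliers. If the order is not a lattice order, there may be a duality gap, even for a linear objective on a square pyramid. Measured against the objective at the centre of the square, this gap never exceeds 1. For the self-adjoint part of a C\*-algebra it is at most $\sqrt2-1$, which is a form of Tsirelson's inequality.

We prove a converse. For a Banach space ordered by a closed, normal and generating cone, the gap (with multipliers in the bidual) is always at most $\sqrt2-1$ if and only if every principal ideal of the dual space is a JBW-algebra. In particular, Tsirelson's inequality, required for all positive normalizations, characterizes the preduals of JBW-algebras among the complete base norm spaces. Nothing is assumed about dimension, extreme rays, symmetries or spectral decompositions.

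## 1. Statement of the Problem

An *ordered space* is a real Banach space $Y$ with a closed, normal and generating convex cone $K$. We write $|u|\le y$ for $-y\le u\le y$ and call $y$ a *majorant* of $u$. Every $u$ has a majorant of norm at most $\mathrm{const}\cdot\|u\|$, positive functionals are continuous, and $Y^*$ is an ordered space under the dual cone $K^*$ (see [2]). The *principal ideal* $Y_y$ is the linear span of $[-y,y]$. For $b\in K^*$ the Hahn–Banach theorem gives

$$\|u\|_b:=\inf\{b(y): |u|\le y\}=\max\{\xi(u): |\xi|\le b\}.$$

A maximizing $\xi$ is called *norming*. If $\|\cdot\|_b$ is an equivalent norm, we call $Y$ a *base space* and $b$ a *unit*.

A *JB-algebra* is a real Jordan algebra, here always with identity, which is complete in a norm with $\|xy\|\le\|x\|\|y\|$ and $\|x\|^2=\|x^2\|\le\|x^2+y^2\|$. It is ordered by its squares. It is a *JBW-algebra* if it is a dual Banach space [1].

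Given $y,a_1,a_2\in Y$, we consider the following primal problem, PP. Determine a least value of

$$F(x)=x_0y+x_1a_1+x_2a_2\qquad\text{subject to}\qquad x_0\pm x_1\pm x_2\ge0,\quad 1-x_0\ge0.$$

The point $x=0$ is optimal if and only if $|a_1|\le y$ and $|a_2|\le y$. Ritter's dual problem [13], DP, is to maximize $-T$ over positive $T$ and $T_{ij}$ $(i,j=\pm1)$ with

$$\sum T_{ij}=y+T,\qquad \sum iT_{ij}=a_1,\qquad \sum jT_{ij}=a_2 .$$

We admit multipliers in $Y^{**}$. This makes no difference in the reflexive spaces of [13].

If $0$ is optimal, the dual value $-y$ is always available. The value $0$ need not be. It is unavailable for the symmetric $2\times2$ matrices when $y$ is the identity and $a_1,a_2$ are anticommuting reflections. Thus Theorem (2.2) of [13] needs a further hypothesis.

The absence of a gap is a form of the Riesz interpolation property; compare the square test of Namioka and Phelps [12]. In that case the dual is a lattice, and its principal ideals are algebras of continuous functions by Kakutani's theorem [11]. We prove the noncommutative counterpart of this fact.

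**Theorem (1.1).** *For an ordered space $Y$ the following are equivalent.*

1. *Whenever $0$ is optimal for the PP, the DP has a feasible solution of value $-(\sqrt2-1)y$.*
2. *Whenever $|a_1|,|a_2|\le y$ in $Y$ and $|\xi_1|,|\xi_2|\le b$ in $Y^*$,*
$$\xi_1(a_1+a_2)+\xi_2(a_1-a_2)\le2\sqrt2\,b(y).\tag{T}$$
3. *For every $b\in K^*$ there is a product which makes $Y^*_b$, with its given order, a JBW-algebra with identity $b$.*

**Corollary (1.2).** *A base space satisfies (T) if and only if it is order isomorphic to the predual of a JBW-algebra. An ordered space whose cone has interior points satisfies (T) if and only if its bidual is order isomorphic to a JBW-algebra. A reflexive ordered space satisfies (T) if and only if each of its principal ideals is order isomorphic to a JBW-algebra.*

Note that both $y$ and $b$ are arbitrary in (T). For operator algebras (T) is Tsirelson's bound [5]. The connection between this inequality and the system in the DP is known from the theory of joint measurements [16, 4, 10]. The same square configurations are used in [3] to show that any two non-simplicial cones can be entangled; see [7] for infinite dimensions.

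Our contribution is the implication 2 ⇒ 3. The known infinite-dimensional characterizations of Jordan orders postulate self-duality and facial homogeneity [6], compressions and a spectral theory [1, 9], or an order-reversing bijection [14]. Here the required maps must be constructed from one numerical inequality.

We study the functions $t\mapsto\|u\|_{e^tb_1+e^{-t}b_2}$. Section 2 shows that they are convex and cannot decay slowly. Section 3 shows that they are logarithmically convex and cannot stay long near an exponential rate other than $0$ and $\pm1$. These three rates yield a Peirce decomposition in Section 4, and the product is constructed in Section 5.

## 2. The Convexity Lemmas

Condition (T) can be written as

$$\|v\|_b+\|w\|_b\le\sqrt2\,b(y)\qquad\text{whenever } |v\pm w|\le y .$$

**Lemma (2.1).** *Let $Y$ be an ordered space.*

1. *$Y$ satisfies (T) if and only if $Y^*$ does. In that case, for $b\in K^*$, the Hausdorff completion $E$ of $(Y,\|\cdot\|_b)$, ordered by the closure of $K$, is a base space satisfying (T), and $E^*=Y^*_b$.*
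2. *If $\|u\|_{b_1+b_2}\le b_1(y_1)+b_2(y_2)$ for all $b_1,b_2\ge0$, there is $z\in Y^{**}$ with $|u|\le z\le y_1,y_2$.*
3. *Let $c_j,c_j'\ge0$, and suppose $\|u\|_{b_1+b_2}\le\sum_{j=1}^2\|u\|_{c_jb_1+c_j'b_2}$ for all $u$ and all $b_1,b_2\ge0$. Then:*

   α) *If $y_1,y_2$ are majorants of $u$, some majorant $z\in Y^{**}$ lies below both $\sum c_jy_j$ and $\sum c_j'y_j$.*

   β) *If $|\xi|\le b_1+b_2$, then $\xi=\xi_1+\xi_2$ with $|\xi_j|\le c_jb_1+c_j'b_2$.*

*Proof.* 1. Let $|a_i|\le y$ in $Y^{**}$. The cone $K$ is weak\* dense in $K^{**}$. By Mazur's theorem we can therefore approximate $(y,a_1,a_2)$ weak\* by triples in $Y$ for which the four elements $y\pm a_i$ are close to $K$ in norm. Adding a small positive element to $y$ removes the errors. Thus (T) passes to $Y^*$, and the converse is clear. The same correction passes (T) to $E$, whose dual unit ball is $[-b,b]$.

2. For $\zeta\in Y^*$ take the infimum of $b_1(y_1)+b_2(y_2)-(\alpha-\alpha')(u)$ over all representations $\zeta=b_1+b_2-\alpha-\alpha'$ by positive functionals. By hypothesis this defines a finite sublinear functional. Any linear minorant $z$ has the required order properties, and so is continuous.

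3. Statement α) follows from part 2. Statement β) follows by comparing the support functions of weak\* compact convex sets. ∎

Until the end of Section 4 all spaces satisfy (T), and $C,c$ denote positive absolute constants. For $b_1,b_2\ge0$ we put

$$b=b_1+b_2,\qquad d=b_1-b_2,\qquad b^t=e^tb_1+e^{-t}b_2,$$

and call $f(t)=\|u\|_{b^t}$ the *profile* of $u$ for $(b_1,b_2)$. Translates and reflections of profiles are profiles. A profile is unchanged on passing to the bidual or to the completion for $\|\cdot\|_b$. In proving an inequality for profiles we may therefore assume that $b$ is a unit.

Put $\lambda=1+\sqrt2=e^\tau$.

**Lemma (2.2).** *Every profile is convex. Moreover,*

$$\|y-y'\|_b^2\le b(y+y')^2-4\|u\|_b^2\qquad\text{if } |u|\le y,\ |u|\le y',\tag{1}$$

$$\|u+rz\|_b+\|u-rz\|_b\le2\sqrt{1+r^2}\;b(y)\qquad\text{if } |u|\le y,\ |z|\le y,\ r\in\mathbb R.\tag{2}$$

*Proof.* Let $y,y'$ be majorants of $u$, and put $\bar y=(y+y')/2$, $v=(y'-y)/2$. Then $|v\pm u|\le\bar y$ and

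$$\tfrac12\big(b^h(y)+b^{-h}(y')\big)=\cosh h\;b(\bar y)-\sinh h\;d(v).\tag{3}$$

For $h=\tau$ this is at least $f(0)$ by (T). Hence every profile satisfies $2f(t)\le f(t+h)+f(t-h)$ for $h=\tau$, and therefore for $h=n\tau$.

Let $\xi$ be norming for $u$. Apply the last inequality to the profile of $v$ for the pair $(b\mp\xi)/2$, using the majorants $\bar y\pm u$. We obtain

$$d(v)\le\cosh n\tau\;b(\bar y)-\sinh n\tau\;f(0).$$

This says that (3) is at least $f(0)$ when $\sinh h=1/\sinh n\tau$. The continuous function $f$ thus satisfies the midpoint inequality everywhere for arbitrarily small steps, so it is convex.

Consequently (3) is at least $\|u\|_b$ for all $h$ and all $|d|\le b$. Optimizing gives

$$\|v\|_b^2+\|u\|_b^2\le b(\bar y)^2\qquad\text{if } |v\pm u|\le\bar y,$$

which for operator algebras is Uffink's inequality [15]. This is (1). For (2), apply it in $Y^*$ to $(\xi_+\pm\xi_-)/2$, where $\xi_\pm$ is norming for $u\pm rz$. ∎

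Let $b$ be a unit. By (1), the infimum defining $\|u\|_b$ is attained at a unique majorant $m_b(u)$, which depends continuously on $u$. If $|b-b'|\le hb$, the corresponding majorants satisfy

$$b(y'-y)\le(b-b')(y'-y)\le h\|y'-y\|_b.$$

So (1) also shows that $m_b(u)$ is locally Lipschitz in $b$. Thus $f'$ exists and is locally Lipschitz, and $y_t=m_{b^t}(u)$ satisfies

$$2b_1(y_t)=e^{-t}(f+f')(t),\qquad 2b_2(y_t)=e^{t}(f-f')(t).\tag{4}$$

In particular $|f'|\le f$. With $y=m_b(u)$ and a norming $\xi$ we put

$$p=\tfrac12(y+u),\quad q=\tfrac12(y-u),\quad \alpha=\tfrac12(b-\xi),\quad\bar\alpha=\tfrac12(b+\xi).\tag{5}$$

These are positive, and $\alpha(p)=\bar\alpha(q)=0$.

**Lemma (2.3).** *Suppose the profile of $w$ is bounded, and hence constant.*

1. *If $b$ is a unit, there are $x_1,x_2\ge0$ with $b_2(x_1)=b_1(x_2)=0$ and $b(x_i)=\frac12\|w\|_b$ such that $m_{b^t}(w)=e^{-t}x_1+e^tx_2$ for all $t$.*
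2. *Suppose $z$ has a majorant annihilated by $b_1$ or by $b_2$. If $|w|\le y$, $|z|\le y$ and $|\chi|\le b$, then for all real $r$*
$$r\chi(z)\le2\sqrt{1+r^2}\;b(y)-\|w\|_b-\chi(w).$$

*Proof.* 1. Let $y_t=m_{b^t}(w)$. By convexity and α), some majorant lies below both elements $\frac12(e^{\pm h}y_{t+h}+e^{\mp h}y_{t-h})$. By (4) it minimizes $b^t$, so it equals $y_t$.

Hence $t\mapsto e^ty_t$ is convex for the order. It is bounded as $t\to-\infty$, and therefore increasing. Since the norm is additive on the cone, it has a limit $x_1\ge0$ at $-\infty$. By (4), $b_2(x_1)=0$, and $y_t-e^{-t}x_1$ is positive and annihilated by $b_1$. Define $x_2$ symmetrically.

Now $y_t-e^{-t}x_1-e^tx_2$ has one majorant annihilated by $b_1$ and another annihilated by $b_2$. Its profile tends to zero at both ends, so this element is zero.

2. The profile of $w-rz$ tends to $\|w\|_b$ at one end. By convexity $\|w-rz\|_b\ge\|w\|_b$. Now use (2). ∎

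Convexity alone would allow a profile to be linear, with small nonzero slope, on a long interval. The next lemma excludes this.

**Lemma (2.4).** *Every profile satisfies*

$$|f'(0)|\le C\big(f(4)+f(-4)-2f(0)\big),\tag{6}$$

$$f(0)-f(-T)\le C\max(f'(0),0)\le C'e^{-cs}f(s)\qquad(s,T\ge0),\tag{7}$$

*with absolute constants.*

*Proof.* Let $\delta$ be the second difference in (6). On $[-2,2]$ we have $f(t)=f(0)+tf'(0)+O(\delta)$ and $f'(t)=f'(0)+O(\delta)$. Put

$$a=(2-\lambda^{-2})^{1/2},\qquad t_0=-\log a,\qquad k=\log(\lambda a),\qquad l=\log(\lambda/a).$$

Then $\cosh k=\lambda/a$ and $\sinh k=2/a$.

Let $y_\pm=y_{t_0\pm\tau}$. By α) there is a majorant $z$ of $u$ with

$$2z\le\lambda y_++\lambda^{-1}y_-,\qquad 2z\le\lambda^{-1}y_++\lambda y_- .$$

Apply $b_1$ to the first inequality and $b_2$ to the second, and use (4) and $b^{t_0}(z)\ge f(t_0)$. This gives $b_i(z)=b_i(y_{t_0})+O(\delta)$. Define

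$$w=2z-\lambda^{-1}y_-+\lambda u,\qquad z_1=2\lambda(y_++u)-w,\qquad z_2=4(z+u)-w .$$

Both $z_i$ are majorants of $w$, because $z_1-w=2(\lambda y_++\lambda^{-1}y_--2z)$ and $z_2-w=2\lambda^{-1}(y_--u)$.

Let $\xi$ be norming for $u$ and $b$. By β) there is $\eta$ with $|\xi\pm\eta|\le b^{\pm k}$. Hence $\eta(u)=kf'(0)+O(\delta)$. Put

$$\phi=\cosh k\;b-\xi,\qquad\psi=\sinh k\;d-\eta,\qquad\chi=\cosh k\;\xi-b .$$

Then $|\psi|\le\phi$ and $|\chi|\le\phi$. The profile $g$ of $w$ for the pair $(\phi\pm\psi)/2$ satisfies

$$g(0)\ge G_0:=\chi(w),$$
$$g(k)\le G_1:=(\cosh k\,\phi+\sinh k\,\psi)(z_1),\qquad g(-l)\le G_2:=(\cosh l\,\phi-\sinh l\,\psi)(z_2).$$

Since $g$ is convex,

$$(G_1-G_0)/k+(G_2-G_0)/l\ge0.\tag{8}$$

Replace $(u,\xi,\eta)$ by $(-u,-\xi,-\eta)$ and average the two inequalities (8). The terms $b_i(u)$ cancel, as do the values of $\xi$ and $\eta$ on $y_\pm$ and $z$. By (4), what remains is a fixed linear form in $f(0)$ and $f'(0)$, up to $O(\delta)$. Substitution gives the following coefficients; the last column is rounded.

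| averaged quantity | coefficient of $f(0)$ | coefficient of $f'(0)$ |
|---|---|---|
| $\chi(w)$ | $4/a$ | $-0.244$ |
| $\phi(z_1)$ | $(4/a)\cosh k$ | $0.143$ |
| $\psi(z_1)$ | $-(4/a)\sinh k$ | $0.184$ |
| $\phi(z_2)$ | $(4/a)\cosh l$ | $-0.501$ |
| $\psi(z_2)$ | $(4/a)\sinh l$ | $0.966$ |

The coefficient of $f(0)$ is exactly $4/a$ in each $G_i$, so it cancels in (8). The coefficients of $f'(0)$ in $G_0,G_1,G_2$ are approximately $-0.244$, $0.528$, $-1.180$. As $k\approx1.183$ and $l\approx0.580$, its coefficient in (8) is less than $-0.9$. Hence $f'(0)\le C\delta$, and reflection gives (6).

By (6), $f'(t+8)\ge(1+c)f'(t)$ whenever $f'(t)>0$. Integrating, and using $f'\le f$, we obtain (7). ∎

## 3. The Logarithmic Convexity Theorem

In this section $E$ is a base space. A positive element $p$ defines a seminorm $\|\cdot\|_p$ on the dual space.

**Lemma (3.1).** *Let $b$ be a unit, $f(0)=1$, and $f(t)\le1+\varepsilon$ for $|t|\le1/\varepsilon$. Then, in the notation (5), $\|d\|_p+\|d\|_q\to0$ as $\varepsilon\to0$, uniformly in all the data.*

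*Proof.* We work in $E^{**}$. Use convexity at the points $-1/\varepsilon,0,4$ and apply α) to $y_{-1/\varepsilon}$ and $y_4$. This gives a majorant $z$ with $b(z)\le1+\varepsilon$ and

$$z\le e^4y_4+4\varepsilon e^{-1/\varepsilon}y_{-1/\varepsilon}.$$

The last term has norm $O(\varepsilon)$, and $\|z-y_0\|_b=o(1)$ by (1). Thus $y_0\le e^4(y_4+\rho)$ with $\rho\ge0$ and $b(\rho)=o(1)$. The same holds with $y_{-4}$.

Let $|x|\le p$ or $|x|\le q$, let $0<r<1$, and let $f_\pm$ be the profiles of $u\pm rx$. By (2),

$$f_+(t)+f_-(t)\le2+Cr^2+o(1)\qquad(t=\pm4),$$

while $f_+(0)+f_-(0)\ge2$. So both second differences in (6) are at most $Cr^2+o(1)$.

By (5), $m_b(u+rx)$ equals $y_0+rx$ in the first case and $y_0-rx$ in the second. Hence $f_+'(0)=f'(0)\pm r\,d(x)$. Since $f'(0)=o(1)$, inequality (6) gives $|d(x)|\le Cr+o(1)/r$. ∎

Let $\alpha\ge0$. Suppose that the profile of $v$ for $(\alpha,b)$, with $b$ a unit, is bounded as $t\to+\infty$. For $\psi\ge0$ define

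$$n(\psi)=\lim_{t\to\infty}\|v\|_{e^t\alpha+e^{-t}\psi}=\inf_t\|v\|_{e^t\alpha+e^{-t}\psi}.\tag{9}$$

The function $n$ is increasing and homogeneous of degree $\frac12$.

**Lemma (3.2).** *Suppose $p\ge0$ and $n(\psi)^2\le4\psi(p)$ for all $\psi\ge0$. If $\psi,\tilde\psi\ge0$, $\psi(p)=O(1)$ and $\|\tilde\psi-\psi\|_p=o(1)$, then $n(\tilde\psi)\le n(\psi)+o(1)$, uniformly in all the data.*

*Proof.* Choose $\psi'\ge0$ with $\tilde\psi\le\psi+\psi'$ and $\psi'(p)=o(1)$. The function $s\mapsto n(\psi+e^{2s}\psi')$ is the limit, as $t\to\infty$, of the profiles of $v$ for $(e^t\alpha+e^{-t}\psi',\,e^{-t}\psi)$. By (7),

$$n(\psi+\psi')\le n(\psi+e^{-2T}\psi')+Ce^{-cs}n(\psi+e^{2s}\psi').$$

As $T\to\infty$ the first term on the right decreases to $n(\psi)$, since both limits involved are infima. The second term is small if $s$ is large and then $\psi'(p)$ is small. ∎

We next differentiate the minimal majorant with respect to the functional.

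**Lemma (3.3).** *Let $b_0,b_1,b_2\ge0$, let $b=b_0+b_1+b_2$ be a unit, and put $d=b_1-b_2$. Suppose that*

$$F(t)=\|u\|_{b_0+e^tb_1+e^{-t}b_2}$$

*is twice differentiable at $0$. Use the notation (5) and put $\kappa=(b_1+b_2)(y)-F''(0)$. Then there are $v\in E^{**}$, positive $p',q'\in E^{**}$, and numbers $A,\bar A\ge0$ with $A+\bar A=\kappa$, such that:*

1. *$d(v)=\kappa$, $b(v)=0$, $\alpha(p')=\bar\alpha(q')=0$, and $|v|\le sp'+q'/s$ for all $s>0$. The number $n_0=\|v\|_b$ equals $2b(p')=2b(q')$.*
2. *The functions $n,\bar n$ defined by (9) for $\alpha,\bar\alpha$ satisfy $n(\psi)^2\le4A\psi(p)$ and $\bar n(\psi)^2\le4\bar A\psi(q)$ for all positive $\psi\in E^*$.*

*Proof.* Let $y_t$ be the minimal majorant at $t$. It is locally Lipschitz in $t$, and $F'(t)=(e^tb_1-e^{-t}b_2)(y_t)$. Expanding $F'$ and $F$ gives

$$d(y_h)=F'(0)-\kappa h+o(h),\qquad b(y_h)=F(0)+\tfrac12\kappa h^2+o(h^2).$$

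Put $v_h=(y_{-h}-y_h)/2h$ and $\bar y_h=(y_h+y_{-h})/2$. The $v_h$ are bounded, and $|v_h|\le(\bar y_h\pm u)/h$. Along a subnet $h\downarrow0$ we have

$$v_h\to v\ \text{ weak}^*,\qquad 2h^{-2}\alpha(\bar y_h+u)\to A,\qquad2h^{-2}\bar\alpha(\bar y_h-u)\to\bar A,$$

with $d(v)=\kappa=A+\bar A$.

Let $\psi$ be a unit, let $\mu>0$, and let $g_h$ be the profile of $v_h$ for $(\alpha,\psi)$. At $e^T=\mu/h$,

$$g_h(T)\le\tfrac12\mu A+2\psi(p)/\mu+o(1).$$

The reflected form of (7) gives $g_h(t)\le g_h(T)+Ce^{-ct}g_h(0)$ for $0\le t\le T$. Let $h\to0$, using the weak\* lower semicontinuity of the norms. Then let $t\to\infty$ and optimize $\mu$. This proves part 2 for units $\psi$, and by monotonicity for all $\psi\ge0$. The proof for $\bar n$ is the same.

In particular the profile of $v$ for $(\alpha,\bar\alpha)$ is bounded, and Lemma (2.3) provides $p',q'$. The inequalities $|v|\le sp'+q'/s$ force $\alpha(v)=\bar\alpha(v)=0$. ∎

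In this situation $n(b)=\bar n(b)=n_0$, and parts 1 and 2 imply

$$n(\psi)\le\sqrt{2n_0\psi(p')}\le\tfrac12n_0+\psi(p'),\qquad \tfrac12\big(n(\psi)+\bar n(\psi)\big)\le\sqrt{\kappa\,\psi(y)}.\tag{10}$$

The first estimate also holds for $\bar n$ and $q'$. In particular $\kappa\le n_0\le\sqrt{\kappa F(0)}\le F(0)$.

**Lemma (3.4).** *Let $n$ be any function of the form (9). If $\psi_1,\psi_2\ge0$ and $\psi_1+\psi_2$ is a unit, then $n(\psi_1+s^2\psi_2)$ is convex in $s>0$.*

*Proof.* Put $\psi^t=e^t\psi_1+e^{-t}\psi_2$ and $F(t)=n(\psi^t)$. By homogeneity the assertion is equivalent to $F''\ge F/4$ in the sense of distributions. We may assume $F>0$. The functions

$$F_T(t)=\|v\|_{e^T\alpha+e^{-T}\psi^t}$$

have locally Lipschitz derivatives and converge to $F$ locally uniformly. It suffices to prove $F_T''\ge(\frac14-o(1))F_T$ almost everywhere, locally uniformly as $T\to\infty$.

Fix a point $t$ where $F_T''$ exists, and normalize so that $F_T(t)=1$. Put $b_0=e^T\alpha$ and $\beta=e^{-T}\psi^t$. Apply Lemma (3.3) to $F_T$ at $t$, with $b_1+b_2=\beta$. For the rest of this proof, $v,n,p,p'$ and the related symbols denote the objects supplied by that application.

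The profile of the original vector for $(\beta,b_0)$ tends to $1$ on bounded intervals, by (9). Lemma (3.1) shows that $d_0=\beta-b_0$ satisfies $\|d_0\|_p+\|d_0\|_q=o(1)$. By Lemma (3.2) and (10),

$$n_0=n(b)\le n(b-d_0)+o(1)\le n_0-d_0(p')+o(1).$$

So $d_0(p')\le o(1)$, and likewise $d_0(q')\le o(1)$. Since $|d|\le\beta$,

$$\kappa=d(v)\le\beta(p'+q')\le\tfrac12n_0+o(1)\le\tfrac12\sqrt\kappa+o(1).$$

Thus $\kappa\le\frac14+o(1)$. Finally $\beta(y)=\frac12+o(1)$, so $F_T''(t)=\beta(y)-\kappa\ge\frac14-o(1)$. ∎

**Theorem (3.5).** *For every nonzero profile $f$, the function $\sigma=f'/f$ is increasing. For each compact $J\subset(0,1)$ there is $c_J>0$, independent of $f$, such that $\sigma'\ge c_J$ almost everywhere on $\{\sigma\in J\}$.*

*Proof.* Translate a point of second differentiability to $0$ and normalize so that $f(0)=1$. Apply Lemma (3.3) with $b_0=0$. Then $\sigma'=1-\sigma^2-\kappa$.

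Since $b_1(v)=-b_2(v)=\kappa/2$, the numbers $\beta_i=b_i(p'+q')$ are at least $\kappa/2$. Their sum is $n_0$. By Lemma (3.4), applied in $E^{**}$, the function

$$\nu(s)=\tfrac12(n+\bar n)(b_1+s^2b_2)$$

is convex. By (10) it lies below $\frac12(n_0+\beta_1+s^2\beta_2)$, with equality at $s=1$. Its tangent there is therefore $\beta_1+s\beta_2$, and

$$\tfrac12\kappa(1+s)\le\beta_1+s\beta_2\le\nu(s)\le\sqrt{\kappa\,\big(b_1(y)+s^2b_2(y)\big)}.\tag{11}$$

Here $b_1(y)=(1+\sigma)/2$ and $b_2(y)=(1-\sigma)/2$. Take $s=(1+\sigma)/(1-\sigma)$, passing to a limit if $\sigma=\pm1$. We get $\kappa\le1-\sigma^2$, that is, $\sigma'\ge0$.

Suppose the second assertion fails. Then there is a sequence of examples with $\sigma\in J$ and $1-\sigma^2-\kappa\to0$. All members of (11) then differ by $o(1)$. Thus $\beta_i=\kappa/2+o(1)$ and $d(v)=n_0-o(1)$.

Apply Lemma (2.3), part 2, to $v$ and the pair $(\alpha,\bar\alpha)$, with $\chi=d$ and the majorant $p'+q'$. It gives $\|d\|_{p'}+\|d\|_{q'}=o(1)$. Now

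$$b_1+s^2b_2=\tfrac12(1+s^2)b-\tfrac12(s^2-1)d .$$

By (10), Lemma (3.2) applies in $E^{**}$ with $p'$ and with $q'$. It yields $\nu(s)\ge\kappa\sqrt{(1+s^2)/2}-o(1)$. This contradicts $\nu(s)=\frac12\kappa(1+s)+o(1)$, because $\kappa$ stays away from $0$ and $s$ stays away from $1$. ∎

Consider now

$$N(\ell)=\|u\|_{b_1+e^\ell b_2}=e^{\ell/2}f(-\ell/2).$$

It is increasing and logarithmically convex. If it is bounded, it is constant. Hence

$$|u|\le x,\ \ b_2(x)=0\quad\Longrightarrow\quad\|u\|_{b_1+b_2}=\|u\|_{b_1}.\tag{12}$$

**Lemma (3.6).** *There is an absolute constant $L$ such that $N'(\ell+L)\ge2N'(\ell)$ for all $\ell$.*

*Proof.* Suppose not. Subdividing a long interval and rescaling, we find for every $m$ and $\varepsilon>0$ an example with $1\le N'\le1+\varepsilon$ on $[-m,2m]$. Put $k=21$, choose $m$ large, and then let $\varepsilon\to0$.

The minimal majorant $y_\ell$ for $b_1+e^\ell b_2$ satisfies $b_2(y_\ell)=e^{-\ell}N'(\ell)$ and $b_1(y_\ell)=N(\ell)-N'(\ell)$. By convexity of $N$ and α), there is a majorant $z$ with

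$$r:=y_0+y_{2m}-2z\ge0,\qquad2z\le e^{-m}y_0+e^my_{2m}.$$

Then $e^mb_2(z)\le1+o(1)$, so $b_1(z)\ge N(m)-1-o(1)$. Hence $b_1(r)=o(1)$. Also $b_2(r)\le2$.

Let $\xi$ be norming for $u$ and $b$. Put $\alpha_\pm=b\mp\xi$ and

$$w_\pm=(y_0\pm u)-r=2(z\pm u)-(y_{2m}\pm u).$$

Since $\alpha_\pm(y_0\pm u)=0$, the first expression gives $\|w_\pm\|_{\alpha_\pm+b_2}\le9$. Every majorant $x$ of $u$ satisfies $\alpha_+(x+u)+\alpha_-(x-u)=2(b(x)-N(0))$, so the second expression gives $\|w_\pm\|_{\alpha_\pm+e^mb_2}\le Cm$. By logarithmic convexity, for large $m$,

$$\|w_\pm\|_{\alpha_\pm+e^kb_2}\le9^{1-k/m}(Cm)^{k/m}\le10 .$$

By β), $2\xi=\xi'+\xi''$ with $|\xi'|\le b_1+e^kb_2$ and $|\xi''|\le b_1+e^{-k}b_2$. The functionals $\gamma_\pm=b_1+e^kb_2\mp\xi'$ satisfy $0\le\gamma_\pm\le2(\alpha_\pm+e^kb_2)$. Therefore

$$-40\le\gamma_+(w_+)+\gamma_-(w_-)=2(b_1+e^kb_2)(2z-y_{2m})-2\xi'(u).$$

But $b_1(2z-y_{2m})\le b_1(y_0)\le N(0)-1$ and $2e^kb_2(z)\le1$. Moreover $\xi'(u)\ge2N(0)-N(-k)\ge N(0)+k$. The right side is thus at most $-42$, a contradiction. ∎

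**Theorem (3.7).** *In every ordered space satisfying (T), for $b_1,b_2\ge0$ and $S\ge1$,*

$$\|u\|_{b_1+b_2}\le\|u\|_{b_1}+CS^{-c}\|u\|_{b_1+Sb_2},\tag{13}$$

$$\|u\|_{b_1+b_2}\le C\big(\|u\|_{b_1}+\|u\|_{b_1/S+Sb_2}\big).\tag{14}$$

*Proof.* Lemma (3.6) gives $N(\ell)-\|u\|_{b_1}\le CN'(\ell)$ and $N'(0)\le CS^{-c}N'(\log S)$. Since $N'\le N$, this proves (13).

For (14) we may assume $f(0)>2f(-\log S)$. Then $\sigma(0)\ge c$ by (7). By Theorem (3.5), $\sigma(t_1)$ is as close to $1$ as we wish, for a suitable absolute constant $t_1$. At $\ell=-2t_1$ we have $N'=\frac12(1-\sigma(t_1))N$, so we can arrange that $N(\ell)\le2\|u\|_{b_1}$. Hence $N(0)\le2e^{2t_1}\|u\|_{b_1}$. ∎

## 4. The Decomposition Theorem

Let $E$ be a base space with unit $b$ and norm $\|\cdot\|_b$.

We shall twice use the following remark. *A closed subspace which is stable under $m_\beta$ for all units $\beta$ is again a base space satisfying (T), and its positive functionals extend positively.* Indeed, the norms $\|\cdot\|_\beta$ are unchanged in the subspace, so functionals with $|\xi|\le\beta$ extend with the same bound. In particular positive functionals extend positively and units extend to units. This gives (T) for units, and the general case follows by adding $\varepsilon b$.

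**Lemma (4.1).** *Let $b=b_1+b_2$ and $\omega=x_1+x_2$, with all terms positive and $b_1(x_2)=b_2(x_1)=0$. Let $E'$ be the span of those $x\ge0$ which are annihilated by every positive functional annihilating $\omega$. Then there are positive maps $T_s:E'\to E^{**}$, $s\in\mathbb R$, polynomial of degree at most two in $s$, such that $T_1$ is the inclusion and $b\circ T_s=s^2b_1+b_2$.*

*Proof.* By (12) and uniqueness, a positive functional which annihilates some majorant of $u$ annihilates every $m_\beta(u)$. Hence $E'$ is stable under the maps $m_\beta$, and it is closed since they are continuous.

By the remark we may assume that $E=E'$ and that no nonzero positive functional annihilates $\omega$. By separation, every $x\in E$ then satisfies

$$x\le M\omega+\rho\quad\text{for some } M>0 \text{ and some }\rho\ge0\text{ of arbitrarily small norm.}\tag{15}$$

We assume $b(\omega)=1$ and put $V=(E^{**})_\omega$.

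1. *Density.* Apply (14) and β) to the ordered space $E^*$. For $x,x'\ge0$ in $E^{**}$ and $S\ge1$,

$$[-x-x',\,x+x']\subset C[-x,x]+C[-x/S-Sx',\,x/S+Sx'].\tag{16}$$

Put $\theta(x)=\sup\{\operatorname{dist}(z,V):|z|\le x\}$. This function is increasing, satisfies $\theta(x)\le b(x)$, and vanishes on multiples of $\omega$. By (16),

$$\theta(x+x')\le C\theta(x)+C\theta(x/S+Sx').\tag{17}$$

In particular $\theta(M\omega+\rho)\le C(M/S'+S'b(\rho))$ for all $S'\ge1$.

Let $0\le x\in E$ and $0<\varepsilon<1$. Choose $x\le M_0\omega+\rho$ with $b(\rho)\le\varepsilon^2$. Taking $S'=S/\varepsilon$, we get

$$\theta(x/S+SM\omega)\le C\varepsilon\,(M+M_0/S^2+1).$$

Thus the left side tends to $0$ as $S\to\infty$, and (17) gives $\theta(x+M\omega)\le Cb(x)$ for every $M$. Applying this to the element $\rho$ in (15), we see that $\theta$ vanishes on the cone of $E$. Hence $E$ lies in the norm closure $\bar V$.

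Let $z\in V$ have a majorant $y\in E^{**}$, and let $\varepsilon>0$. Apply (13) and α) to $y$ and a multiple of $\omega$, and project the resulting element canonically onto $E^{**}$. This gives a majorant of $z$ in $V$ which lies below $y+\varepsilon\omega$. By (1), the remark applies to $\bar V$, and the cone of $V$ is dense in that of $\bar V$.

2. *The components.* Let $|z|\le\omega$. By (16) there is $z^S$ with

$$|z^S|\le Cx_1,\qquad |z-z^S|\le C(x_1/S+Sx_2).$$

Then $\|z-z^S\|_{b_1}\le C/S$. By (12) the $z^S$ converge as $S\to\infty$ to an element $z_1$, with $|z_1|\le Cx_1$ and $\|z_1-z^S\|\le C/S$. It follows that the profile of $z-z_1$ is bounded at $+\infty$.

Define $z_2$ symmetrically. Then $w=z-z_1-z_2$ has bounded profile, and so $\|w\|_{b_1}=\|w\|_{b_2}=0$.

By (12), $z_i$ is the only element of the ideal generated by $x_i$ with $\|z-z_i\|_{b_i}=0$. So the maps $P_i:z\mapsto z_i$ are linear projections, with $\|P_iz\|=\|z\|_{b_i}$ and $b\circ P_i=b_i$. For $z\ge0$ we get $\|P_iz\|=b(P_iz)$, so they are positive. Extend them to $\bar V$. By (12), $P_1$ fixes every positive element annihilated by $b_2$, and symmetrically for $P_2$.

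3. *Positivity.* Let $z=z_1+w+z_2\ge0$ in $V$. Let $\Gamma$ be the set of pairs $(z_1',z_2')\in P_1\bar V\times P_2\bar V$ with $|w|\le sz_1'+z_2'/s$ for all $s>0$. This set is closed, convex and stable under addition of positive pairs. It is nonempty by Lemma (2.3).

Suppose $(z_1,z_2)$ has distance $\delta>0$ from $\Gamma$ in the sum norm. Separation gives functionals $\psi_i=\psi_i\circ P_i$ with $0\le\psi_i\le b_i$, such that $\psi=\psi_1+\psi_2$ satisfies

$$\inf_\Gamma\psi(z_1'+z_2')=\psi(z)+\delta .$$

Apply Lemma (2.3), part 1, to the pair $\psi_i+\varepsilon b_i$ and let $\varepsilon\to0$. This shows that the infimum equals $\|w\|_\psi$.

Choose a pair in $\Gamma$ at distance less than $\delta+\varepsilon$ from $(z_1,z_2)$. Replacing $z_i'$ by $z_i+P_im_b(z_i'-z_i)$, we may assume $z_i'\ge z_i$. Then $y=z_1'+z_2'$ majorizes $w$, $z_1$ and $z_2$, and $\psi(y)\le\|w\|_\psi+\varepsilon$.

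Let $\chi$ be norming for $w$ and $\psi$. In Lemma (2.3), part 2, let first $\varepsilon\to0$ and then $r\to0$. We get $\chi(z_1)=\chi(z_2)=0$. Hence $\|w\|_\psi=\chi(z)\le\psi(z)$, which contradicts $\delta>0$.

Thus $T_sz=s^2z_1+sw+z_2$ is positive for every real $s$. Extend $T_s$ to $\bar V$ and restrict it to $E$. ∎

**Theorem (4.2).** *Let $E$ be a base space satisfying (T), let $b$ be a unit, and let $0\le p\le b$. Then there are positive maps $T_s$ on $E^*$, $s\in\mathbb R$, polynomial of degree at most two in $s$, with $T_1=I$ and $T_sb=s^2p+(b-p)$.*

*Proof.* Let $W\subset E$ be spanned by finitely many positive elements, and let $u\in W$ be a point where the norm of $W$ is differentiable. By (5) we can write $u=x_1-x_2$ and $\omega=m_b(u)=x_1+x_2$ as in Lemma (4.1), with $b_1-b_2$ norming for $u$.

We claim that $W\subset E'$. Let $0\le\beta\le b$ with $\beta(\omega)=0$, and let $0\le x\in W$. The element

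$$y=\tfrac12\big(m_b(u+hx)+m_b(u-hx)\big)$$

majorizes both $u$ and $hx$. By (12), $\|u\|_{b-\beta}=\|u\|$. Hence

$$h\beta(x)\le\beta(y)\le b(y)-\|u\|=o(h),$$

so $\beta(x)=0$. This proves the claim.

Consider those $\xi$ in the unit ball of $W^*$ for which there is a quadratic family of positive maps $T_s:W\to E^{**}$, with $T_1$ the inclusion and $2b\circ T_s=s^2(b+\xi)+(b-\xi)$. They form a convex set, which is closed by weak\* compactness. By Lemma (4.1) it contains every gradient of the norm of $W$. So it is the whole ball, and it contains the restriction of $2p-b$.

Take a pointwise weak\* limit along the directed family of subspaces $W$. We obtain such maps $E\to E^{**}$. Their transposes $E^*\to E^*$ have the required properties. ∎

## 5. The Representation Theorem

**Theorem (5.1).** *Let $E$ be a base space satisfying (T), and let $1$ be a unit. Then $A=E^*$, with its given order, is a JBW-algebra with identity $1$.*

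*Proof.* 1. *Projections.* Call $p\in[0,1]$ a *projection* if $[0,p]\cap[0,p']=\{0\}$, where $p'=1-p$. Every extreme point of $[0,1]$ is a projection. For a projection $p$, write the maps of Theorem (4.2) as

$$T_s=s^2P+sQ+P' .$$

Then $P$ and $P'$ are positive, $P1=p$ and $P'1=p'$.

Let $0\le x\le p$. From $T_0+T_2=2I+2P$ we get $P'x\le4p$. Also $P'x\le p'$, so $P'x=0$. Positivity of $T_sx$ for small $s$ then gives $Qx=0$ and $Px=x$. The same argument applies to $p'$. So $P,Q,P'$ are complementary idempotents, and $T_sT_r=T_{sr}$.

Suppose $s^2x_1+sw+x_2\ge0$ for all $s$, with $x_1\in[0,p]$ and $x_2\in[0,p']$. Applying $P$ and $P'$ gives $Pw=P'w=0$. Thus $p$ determines $P$ and $P'$. It also follows that the graph of $(P,P')$ over $[0,1]$ is weak\* closed, so these maps are weak\* continuous on bounded sets.

2. *Every $z\ge0$ is the supremum of an increasing net of positive combinations of projections.* By transfinite exhaustion it suffices to show that each $z\ge0$ of norm one dominates a positive multiple of a nonzero projection.

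By the Bishop–Phelps theorem, some $z'$ with $\|z-z'\|<\frac13$ attains its supremum $m$ on the base of the cone of $E$, at a point $\phi$. Then $y=m1-z'$ is positive, $\phi(y)=0$, and $z+y\ge\frac13\cdot1$.

Let $x$ be maximal in the weak\* compact set $\{x\in[0,z]:\phi(x)=0\}$. Then $z-x$ is a nonzero projection relative to the unit $z+y$. By step 1 for that unit, the positive part $G$ of $A_{z-x}$ meets $[0,1]$ in a weak\* compact set. A maximal element of $G\cap[0,1]$ is a nonzero projection, and it lies below a multiple of $z$.

3. *Derivations.* Following Connes [6], call a bounded operator $D$ an *order derivation* if $e^{tD}$ is positive for all real $t$. These operators form a Lie algebra, by the Lie–Trotter formulas. Order automorphisms preserve suprema, and $D$ is a norm limit of $(e^{tD}-I)/t$. So $Dz_i\to Dz$ weak\* whenever $z_i\uparrow z$. By step 2, an order derivation is determined by its values on projections.

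Put $L_p=P+\frac12Q$. Since $\exp(2tL_p)=T_{e^t}$, this is an order derivation, and $L_p1=p$. We claim that $L_pq=L_qp$ for projections $p,q$. The argument follows Iochum and Shultz [9].

For an order derivation $D$, the positive function $Pe^{tD}p'$ vanishes at $t=0$. Hence $PDp'=0$, and likewise $P'Dp=0$. So $v=L_pq-L_qp$ satisfies $Pv=PL_qp'=0$ and $P'v=0$. This means $L_pv=v/2$, and symmetrically $L_qv=v/2$. For $D=[L_p,L_q]$ we now have $D1=v$ and $Dv=0$. Therefore $1+tv=e^{tD}1\ge0$ for all $t$, and $v=0$.

4. *The product.* Let $\mathcal L$ be the closed convex hull of the $L_p$ in the topology of pointwise weak\* convergence. It is compact. We have $\|2L_p-I\|\le1$ and $I+2tL_p+t^2P=T_{1+t}\ge0$. So each $L\in\mathcal L$ satisfies $\|2L-I\|\le1$, and there is a contraction $U$ with $I+2tL+t^2U\ge0$ for all $t$. Replacing $t$ by $t/n$ and taking $n$-th powers, we see that $L$ is an order derivation.

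By steps 1 and 3, $Lq=L_q(L1)$ for all projections $q$. Hence $L\mapsto L1$ is injective on the span of $\mathcal L$. It maps $\mathcal L$ onto $[0,1]$ by the Krein–Milman theorem. Its inverse $a\mapsto L_a$ is linear, is weak\* continuous on bounded sets, and satisfies $\|L_a\|\le\|a\|$.

Define $ax=L_ax$. Then $ax=xa$ when $x$ is a projection, and hence for all $x$ by step 2.

A unital order automorphism $\Phi$ satisfies $\Phi L_p\Phi^{-1}=L_{\Phi p}$ by step 1. So the order derivations $\Phi L_a\Phi^{-1}$ and $L_{\Phi a}$ agree on projections, and $\Phi$ is multiplicative. Since $[L_a,L_x]1=0$, the exponentials of this commutator are unital order automorphisms. Thus every such commutator satisfies Leibniz' rule.

5. *The Jordan identity.* We must show that $D=[L_a,L_{a^2}]$ vanishes. It suffices to prove $Dj=0$ for $j=2p-1$, where $p$ is a projection.

The automorphism $T_{-1}$ grades $A$ into an even part $PA+P'A$ and an odd part $QA$. We have $L_j=P-P'$ and $j^2=1$. Leibniz' rule gives $j(Dj)=0$, so $Dj$ is odd.

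For even $x$, the commutator $[L_p,L_x]$ annihilates $p$, and therefore commutes with $L_p$. Since $\operatorname{ad}L_p$ is diagonalizable, this commutator is zero. Hence $L_x$ preserves $PA$ and $P'A$, and $(PA)(P'A)=0$.

Write $a=x+u$ with $x$ even and $u$ odd. The commutator $[L_j,L_u]$ sends an even $y$ to $-u(jy)$, and sends $u$ to $ju^2$. Leibniz' rule for $u^2$, for $x^2$ and for $(Px)(P'x)=0$ gives, respectively,

$$u(ju^2)=0,\qquad u(jx^2)=2x\big(u(jx)\big),\qquad x\big(u(jx)\big)=(jx)(xu).$$

The odd part of $Dj=a(ja^2)-a^2(ja)$ is $u(jx^2)+u(ju^2)-2(xu)(jx)$, which is therefore zero. So $A$ is a Jordan algebra.

6. *The order.* Let $\|a\|<1$. The closed subalgebra generated by $1$ and $a$ is associative, and $1\pm a$ have logarithms in it. Multiplication by an exponential $\exp x$ on this subalgebra is the restriction of the positive map $e^{L_x}$. Hence all products $(1+a)^k(1-a)^l$ are positive. In particular $1-a^2\ge0$, and

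$$a^2+\frac{1-a^2}n=2^{-n}\sum_{k=0}^n\Big(\frac{2k}n-1\Big)^2\binom nk(1+a)^k(1-a)^{n-k}\ge0 .$$

So $-1\le a\le1$ implies $0\le a^2\le1$. A complete order unit space with a Jordan product, for which the order unit is the identity and this implication holds, is a JB-algebra with the given order ([1, Theorem 1.11]; see also [8]). Since $A$ is a dual space, it is a JBW-algebra. ∎

*Proof of Theorem (1.1).* Put $v=(a_1+a_2)/2$ and $w=(a_1-a_2)/2$. A dual solution of value $-(\sqrt2-1)y$ amounts to majorants $z$ of $v$ and $z'$ of $w$ with $z+z'=\sqrt2\,y$; the four multipliers are $(z\pm v)/2$ and $(z'\pm w)/2$. Their existence implies (T). Conversely, (T) provides them by Lemma (2.1), part 2, applied to $v$ and $\sqrt2\,y\mp w$. Thus 1 and 2 are equivalent.

Statement 2 implies 3 by Lemma (2.1), part 1, and Theorem (5.1).

For the converse we recall why a JB-algebra satisfies (T). Let $|v\pm w|\le y$. After adding $\varepsilon1$ to $y$ and applying an order automorphism, we may assume $y=1$. Then $v^2+w^2\le1$. The elements $(v^2+\frac12)/\sqrt2$ and $(w^2+\frac12)/\sqrt2$ are majorants of $v$ and $w$, and their sum is at most $\sqrt2$. This proves (T). Applied to the algebra $Y^*_b$, with the elements of $Y$ as functionals, it shows that 3 implies 2. ∎

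*Proof of Corollary (1.2).* For the first statement use Theorem (5.1), the validity of (T) in JB-algebras, and Lemma (2.1), part 1. The second statement is the first applied to the base space $Y^*$. The third is Theorem (1.1) applied to $Y^*$. ∎
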